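# When Is Injected Noise Needed? A Sharp Privacy Threshold for Plain GD in Training Two-Layer CNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent (GD) from a secret Gaussian initialization is a randomized algorithm, so it may protect its training data even when no noise is added to the gradients. We determine how many samples GD needs to be both private and accurate. The setting is the two-layer Huberized ReLU convolutional neural network (CNN) on which Shi, Wang, Zhang and Cao (2025) compared GD with differentially private GD (DP-GD). Privacy means $(\epsilon,\delta)$-indistinguishability of the final weights on neighboring datasets drawn from the data model.

In high dimension, we find the required sample size as a function of the width and the signal-to-noise ratio (SNR), up to a factor $O(\log(1/\delta))$. The lower bound covers every initialization scale, activation threshold, learning rate and number of iterations. The answer is not monotone in the width. Wide networks need about $\mathrm{SNR}^{-5/2}/\epsilon$ samples. The best width is intermediate, lies in the feature learning regime, and needs about
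$$\mathrm{SNR}^{-\frac{5q-8}{2q-3}}/\epsilon$$
samples, where $q\ge3$ is the degree of the activation. This exponent lies strictly between $2$ and $q$. It therefore divides the regime where DP-GD is known to beat GD into a part where injected noise can be dropped and a part where it cannot.

## 1 Introduction

A trained network can reveal whether a given record was used to train it. The usual defense is differential privacy (Dwork et al., 2006), which DP-GD obtains by adding Gaussian noise to every gradient. Ordinary GD also uses Gaussian noise, once, at initialization. If the initialization is kept secret and only the final weights are released, GD has a privacy level of its own.

Shi et al. (2025) compare the two algorithms on a CNN whose activation is a polynomial of degree $q$ up to a threshold $\kappa$ and linear beyond it. Up to logarithms, they consider $n^{1/q}\lesssim\mathrm{SNR}^{-1}\lesssim n^{1/2}$, where $n$ is the sample size. In this range, GD from a small initialization memorizes the data, while DP-GD generalizes and is private. The injected noise has two jobs in their analysis: it hides individual samples, and it lifts some filters past $\kappa$ in the signal direction. A larger initialization could attempt both jobs, which suggests the following question.

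> *For which signal-to-noise ratios can the initialization alone make GD both private and accurate, and for which is injected noise indispensable?*

Initialization noise differs from injected noise because the gradients are evaluated at it. Training stretches its distribution wherever the activation is curved, and each sample leaves its own stretch in the final filters. A larger $\kappa$ makes this trace fainter, but it also delays signal learning. We resolve this trade-off. Our contributions are as follows.

- We give an explicit function $n_*(m)$ of the width $m$ and the SNR such that GD, without clipping or injected noise, is private and accurate with $O(n_*(m)\log(1/\delta)/\epsilon)$ samples. The result covers feature learning, where the signal components of the filters grow by a polynomial factor.
- We prove a converse. With fewer than $c\,n_*(m)/\epsilon$ samples, every private configuration of GD has expected test error at least $0.45$.
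- We deduce that the optimal exponent is $(5q-8)/(2q-3)$, and that wide networks miss it by a polynomial factor. For $q=3$, the range $n^{1/3}\lesssim\mathrm{SNR}^{-1}\lesssim n^{1/2}$ splits at $n^{3/7}$.

**Notations.** We write $z_+=\max\{z,0\}$, and $\|\cdot\|$ for the Euclidean or operator norm. The letters $c,C$ denote positive constants that depend only on $q$ and may change from line to line. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide such constants.

## 2 Related Work

**Feature learning in two-layer CNNs.** The data model, the signal-noise decomposition and the threshold $n\,\mathrm{SNR}^q\approx1$ for GD with small initialization come from Cao et al. (2022). Kou et al. (2023) treat the ReLU. Ding et al. (2025), Shi et al. (2025), Zhang et al. (2026) and Xu and Chen (2026) study private training in models of this kind. In those works, privacy comes from noise added to the gradients.

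**Privacy from a single random draw.** Objective perturbation draws its noise once. Its analysis splits the privacy loss into a noise density term and a Jacobian term (Chaudhuri et al., 2011; Kifer et al., 2012), and we use the same split. The closest result is that of Watkins and Arora (2026), who prove privacy for finite GD iterates on a randomly perturbed, strongly convex objective. Here the objective is unperturbed and nonconvex. Hyland and Tople (2019) measure the intrinsic privacy of SGD empirically. Ye et al. (2023) and Bombari and Mondelli (2024) study how overparameterization affects private learning, for algorithms that inject noise throughout training.

**Membership inference.** Comparing a released vector with a candidate record through an inner product is a classical attack (Homer et al., 2008; Dwork et al., 2015). We use it in Lemma 4. Smorodinsky et al. (2024) derive attacks on two-layer networks from the implicit bias of training. Our lower bound must also cover early stopping, and it uses a different statistic: the number of filters whose response to the record falls in a short interval.

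## 3 Problem Setting

The data, network and algorithm are those of Shi et al. (2025).

**Definition 1.** Fix $\mu\in\mathbb R^d$. A sample $(x,y)\sim\mathcal D$ has a uniform label $y\in\{\pm1\}$ and two patches in random order. One patch is $y\mu$. The other is an independent vector $\xi\sim\mathcal N(0,\sigma_p^2\Pi)$, where $\Pi$ is the projection onto $\mu^\perp$. We write
$$R=\sigma_p\sqrt d,\qquad s=\mathrm{SNR}=\|\mu\|/R.$$

**Two-layer CNNs.** The network is
$$f(W,x)=\frac1m\sum_{j=\pm1}\sum_{r=1}^m j\big[\sigma(\langle w_{j,r},y\mu\rangle)+\sigma(\langle w_{j,r},\xi\rangle)\big].$$
The Huberized ReLU $\sigma$, with degree $q\ge3$ and threshold $\kappa>0$, is given by
$$\sigma(0)=0,\qquad\sigma'(z)=\phi(z/\kappa),\qquad\phi(z)=\min\{1,z_+^{q-1}\}.$$

**Training algorithm.** Let $\ell(z)=\log(1+e^{-z})$ and $L_S(W)=\frac1n\sum_{i\in S}\ell(y_if(W,x_i))$. GD draws the entries of $W^{(0)}$ independently from $\mathcal N(0,\sigma_0^2)$, iterates
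$$W^{(t+1)}=W^{(t)}-\eta\nabla L_S(W^{(t)}),$$
and releases only $W_S=W^{(T)}$. The test error is $\mathcal R_{\mathcal D}(W)=\mathbb P_{(x,y)\sim\mathcal D}(yf(W,x)<0)$. We abbreviate
$$b=\sigma_0R,\qquad h=\frac{\eta R^2}{nm},\qquad\ell_i'^{(t)}=\ell'(y_if(W^{(t)},x_i)).$$
At initialization, a filter's response to a noise patch is of order $b$, and its response to the signal is of order $sb$.

**Privacy.** Draw $n+1$ independent samples from $\mathcal D$. Let $S$ consist of the first $n$, and let $S'$ be $S$ with sample $1$ replaced by sample $n+1$.

**Definition 2.** GD is *$(\epsilon,\delta)$-private on $\mathcal D$* if every measurable $[0,1]$-valued test $\psi$ satisfies
$$\mathbb E\,\psi(S,S',W_S)\le e^\epsilon\,\mathbb E\,\psi(S,S',W_{S'})+\delta.$$

By exchangeability, the inequality then also holds with $W_S$ and $W_{S'}$ swapped. The adversary knows both datasets and all hyperparameters. This is a version of random differential privacy (Hall et al., 2013).

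Worst-case differential privacy implies Definition 2, so our lower bound applies to it as well. Our upper bound is not a worst-case guarantee. The privacy lemma of Shi et al. also charges atypical data to $\delta$, but it needs only bounded patches, whereas we use the structure of $\mathcal D$.

## 4 Main Results

Define
$$\lambda_m=\max\big\{1,(s\sqrt m)^{-\frac1{q-1}}\big\},\qquad n_*(m)=\frac1{s^2}\max\Big\{\frac1{\lambda_ms\sqrt m},\ \frac1{\sqrt{\lambda_ms}}\Big\}.\tag{4.1}$$
With $m_*=s^{-\frac{2q-4}{2q-3}}$, this reads
$$n_*(m)=\begin{cases}s^{-2}\,(ms^2)^{-\frac{q-2}{2q-2}},&m\le m_*,\\[2pt] s^{-5/2}\,(ms^2)^{\frac1{4q-4}},&m_*\le m\le s^{-2},\\[2pt] s^{-5/2},&m\ge s^{-2}.\end{cases}\tag{4.2}$$
So $n_*$ decreases, then increases, and is then constant. Its minimum is $n_*(m_*)=s^{-(5q-8)/(2q-3)}$.

The following condition is assumed in the rest of the paper.

**Condition 1.** For a sufficiently large constant $C_*$ depending only on $q$:

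1. The SNR satisfies $1/n\le s\le1/C_*$.
2. The privacy parameters satisfy $1/n\le\epsilon\le1/C_*$ and $0<\delta\le n^{-4}$.
3. The width satisfies $m\ge C_*$.
4. The dimension satisfies $d\ge(nm/\delta)^{C_*}$.

No other constant depends on $C_*$.

Let $G=(\langle\xi_i,\xi_{i'}\rangle/R^2)_{i,i'\le n+1}$ and $\omega=d^{-1/3}$. We call the data *regular* if $\|G-I\|_F\le\omega$. This has probability at least $1-\delta/8$ by Lemma A.1.

### 4.1 Private Signal Learning of GD

**Theorem 1.** There are constants $C_0,C_1$ with the following property. Let $A\ge16$, and suppose that
$$n\ge C_1A\,\frac{n_*(m)\log(1/\delta)}\epsilon.$$
Take any $\kappa\le(nm/\delta)^{-C_0}$ and $T\ge(nm/\delta)^{C_0}$, and set
$$\sigma_0=\frac\kappa{\lambda_m\|\mu\|},\qquad\eta=\frac{A\sqrt m\,\sigma_0R}{T\|\mu\|^2}.$$
Then GD is $(\epsilon,\delta)$-private on $\mathcal D$, and
$$\mathbb E\,\mathcal R_{\mathcal D}(W_S)\le e^{-cA^2}+2e^{-m/150}+\delta.$$
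The privacy inequality also holds conditionally on every regular pair $(S,S')$.

When $m\ll s^{-2}$, this training is not lazy in the sense of Chizat et al. (2019). A constant fraction of the signal responses grow by a factor of order at least $1/(s\sqrt m)$, passing from the nearly flat part of $\sigma$ to its linear part.

**Overview of proof technique.** Put
$$\lambda=\frac\kappa{sb},\qquad\tau=\frac\kappa b=\lambda s,\qquad\theta=\frac{hT}{2\kappa}.$$
For each sample, about $m\tau$ filters respond to its noise patch in the curved part of $\sigma$. Training changes the density of each such response by a relative amount of order $\theta$. This suggests a privacy loss of order $\theta\max\{1,\sqrt{m\tau}\}$. The first term remains when $m\tau\ll1$, because a rare filter is still far more likely than $\delta$.

Increasing $\lambda$ reduces this loss until the signal needs longer to reach $\kappa$ than to outgrow the random initial output. The two times agree at $\lambda=\lambda_m$ when $m\le s^{-2}$, which explains (4.1).

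For the proof, we compare GD with a flow that acts on each coordinate separately. Fix regular data. Let $e_0=\mu/\|\mu\|$, and let $e_1,\dots,e_{n+1}$ be the columns of $R^{-1}[\xi_1,\dots,\xi_{n+1}]G^{-1/2}$. These vectors are orthonormal, and $\|\xi_i/R-e_i\|\le\|G^{1/2}-I\|\le\omega$. GD reads and changes only the coordinates
$$X_{j,r,i}=\langle w_{j,r},e_i\rangle/\sigma_0,\qquad0\le i\le n+1,$$
which start as independent standard Gaussians. Define a vector field $\bar V$ by
$$\bar V_{j,r,0}=j\theta\lambda s^2\sum_{i\in S}\phi\Big(\frac{y_iX_{j,r,0}}\lambda\Big),\qquad\bar V_{j,r,i}=\mathbb 1\{i\in S\}\,jy_i\theta\tau\,\phi\Big(\frac{X_{j,r,i}}\tau\Big)\quad(i\ge1).\tag{4.3}$$
Let $\bar W_S$ be the weights obtained by following $\dot X=\bar V(X)$ for unit time from $W^{(0)}$. Define $\bar W_{S'}$ in the same way.

**Lemma 1.** There is a constant $C_0$ such that the following holds. Suppose that $1\le\lambda\le1/s$, $\theta\le1$ and $\max\{\kappa,1/T,\omega\}\le(nm/\delta)^{-C_0}$. Then, given regular data, $W_S$ and $\bar W_S$ are within total variation distance $\delta/16$. The same holds for $S'$.

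Gronwall's inequality would lose an exponential factor here. We avoid it because the flow (4.3) distorts distances only polynomially in time.

**Lemma 2.** Suppose that $1\le\lambda\le1/s$ and $\theta\max\{1,\sqrt{m\tau}\}\le c\epsilon/\log(1/\delta)$ for a small constant $c$. Then, given regular data, every event $E$ satisfies
$$\mathbb P(\bar W_S\in E)\le e^\epsilon\,\mathbb P(\bar W_{S'}\in E)+\delta/4.$$

The flows for $S$ and $S'$ commute. Their large common motion along the signal therefore cancels exactly in the privacy loss.

**Lemma 3.** Under the assumptions of Theorem 1,
$$\mathbb E\big[\mathcal R_{\mathcal D}(\bar W_S)\,\mathbb 1\{\text{regular}\}\big]\le e^{-cA^2}+2e^{-m/150}+\delta/2.$$

### 4.2 Membership Leakage of GD

**Theorem 2.** There is a constant $c_0>0$ with the following property. Suppose that $n\le c_0\,n_*(m)/\epsilon$. Then, for all $\kappa,\sigma_0,\eta>0$ and $T\ge0$ such that GD is $(\epsilon,\delta)$-private on $\mathcal D$,
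$$\mathbb E\,\mathcal R_{\mathcal D}(W_S)\ge0.45.$$

The learning rate may be arbitrarily large, and training may continue until the loss is arbitrarily small.

**Overview of proof technique.** We use the signal-noise decomposition of Cao et al. (2022). Write $u_{j,r}^{(t)}=j\langle w_{j,r}^{(t)},\mu\rangle$ and
$$\Pi w_{j,r}^{(t)}=\Pi w_{j,r}^{(0)}+\sum_ijy_i\,\rho_{j,r,i}^{(t)}\,\xi_i/R^2.$$
Here $\rho^{(0)}_{j,r,i}=0$, and the update rule gives
$$u_{j,r}^{(t+1)}=u_{j,r}^{(t)}+s^2h\sum_{i\in S}|\ell_i'^{(t)}|\,\sigma'(jy_iu_{j,r}^{(t)}),\qquad\rho_{j,r,i}^{(t+1)}=\rho_{j,r,i}^{(t)}+h|\ell_i'^{(t)}|\,\sigma'(\langle w_{j,r}^{(t)},\xi_i\rangle).\tag{4.4}$$
For the sample outside the training set, we set $\rho^{(t)}_{j,r,i}=0$ for all $t$.

With arbitrary hyperparameters, different noise patches could interact strongly. The first step shows that privacy itself rules this out.

**Lemma 4.** Suppose that GD is $(\epsilon,\delta)$-private on $\mathcal D$, and put $\chi=\delta b/m$. With probability at least $1-7n\delta$, the data are regular and the run on $S$ satisfies
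$$\big|\langle w_{j,r}^{(t)}-w_{j,r}^{(0)},\xi_i\rangle-jy_i\rho_{j,r,i}^{(t)}\big|\le\chi\tag{4.5}$$
for all $j,r$, all $i\le n+1$ and all $t\le T$. The same holds for the run on $S'$.

The second step gives a minimum training time. Since $\kappa$ is now arbitrary, we truncate it. In this subsection and Appendix C, we set
$$a=\min\{\max\{\kappa,sb\},b\},\qquad\lambda=\frac a{sb},\qquad\alpha=\max\Big\{1,\frac\lambda{\lambda_m}\Big\},\qquad\nu=\sigma'(b),\qquad f_0=\frac{\nu b}{\sqrt m}.$$
Then $\sigma'(a)=\nu$ and $1\le\alpha\le\lambda\le1/s$. The number $f_0$ is the typical size of the initial output. The signal contributes
$$M_y^{(t)}=\frac1m\sum_r\big[\sigma(u_{y,r}^{(t)})-\sigma(-u_{-y,r}^{(t)})\big]$$
to the margin of a sample with label $y$.

**Lemma 5.** For every $\beta\in(0,1/2]$ there is $c_1=c_1(\beta,q)>0$ with the following property. Suppose that $s\le c_1$, and let
$$t_*=\Big\lfloor\frac{c_1\alpha b}{\nu ns^2h\sqrt m}\Big\rfloor.$$
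There is an event $\mathcal E_{\rm sig}$ of probability at least $0.99$, determined by the $u_{j,r}^{(0)}$, on which $|M_{\pm1}^{(t)}|\le\beta f_0$ for all $t\le t_*$ and every training set.

If $T\le t_*$, the random initial output decides the prediction. If $T>t_*$, then with constant probability a training sample pushes some of its responses out of $(0,a]$, and later training cannot bring them back. Counting the responses in this interval violates privacy.

### 4.3 Comparison with DP-GD

**Corollary 1.** Let $p_q=\frac{5q-8}{2q-3}$ and $\delta=n^{-4}$. Under Condition 1:

1. If $s^{-1}\le c\,(n\epsilon/\log n)^{1/p_q}$ and $m=\lceil m_*\rceil$, some configuration of GD is $(\epsilon,\delta)$-private on $\mathcal D$ and has expected test error at most $0.01$.
2. If $s^{-1}\ge C(n\epsilon)^{1/p_q}$, then at every width allowed by Condition 1, every such private configuration has expected test error at least $0.45$.

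*Proof.* By (4.2), $n_*(m)\ge s^{-p_q}$ for all $m$, and $n_*(\lceil m_*\rceil)\le2s^{-p_q}$. Apply Theorem 1 with $A$ a large constant, and Theorem 2. ∎

Theorem 3 of Shi et al. (2025) gives DP-GD test error $0.01$ with privacy parameter $O(m^3\log(1/\delta)/(n^2s^4))$, and it allows logarithmic width. So DP-GD needs only $s^{-2}$ samples at constant $\epsilon$, up to logarithms. Since $2<p_q<5/2$, giving up injected noise costs a polynomial factor at every admissible width. Using a network with $m\ge s^{-2}$ costs a further polynomial factor.

## 5 Conclusion and Future Work

We determined, up to one logarithm, when the initialization alone makes GD private and accurate in the Huberized ReLU CNN. The threshold depends on the curved part of the activation, and it is lowest at an intermediate width where features are learned.

The positive result has limits. It concerns data drawn from the model. It takes $d$, $T$ and $1/\kappa$ to be large polynomials, which we have not optimized. It also controls only the test error, since the margins are small and the logistic loss stays near $\log2$. We do not know whether the exponent $p_q$ can be attained under worst-case differential privacy, or together with a small training loss.

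## References

- S. Bombari and M. Mondelli (2024). Privacy for free in the overparameterized regime. arXiv:2410.14787.
- Y. Cao, Z. Chen, M. Belkin and Q. Gu (2022). Benign overfitting in two-layer convolutional neural networks. *NeurIPS*.
- K. Chaudhuri, C. Monteleoni and A. Sarwate (2011). Differentially private empirical risk minimization. *JMLR*.
- L. Chizat, E. Oyallon and F. Bach (2019). On lazy training in differentiable programming. *NeurIPS*.
- M. Ding et al. (2025). Understanding private learning from feature perspective. Preprint.
- C. Dwork, F. McSherry, K. Nissim and A. Smith (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.
- C. Dwork, A. Smith, T. Steinke, J. Ullman and S. Vadhan (2015). Robust traceability from trace amounts. *FOCS*.
- R. Hall, A. Rinaldo and L. Wasserman (2013). Random differential privacy. *Journal of Privacy and Confidentiality*.
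- N. Homer et al. (2008). Resolving individuals contributing trace amounts of DNA to highly complex mixtures using high-density SNP genotyping microarrays. *PLoS Genetics*.
- S. Hyland and S. Tople (2019). An empirical study on the intrinsic privacy of SGD. arXiv:1912.02919.
- D. Kifer, A. Smith and A. Thakurta (2012). Private convex empirical risk minimization and high-dimensional regression. *COLT*.
- Y. Kou, Z. Chen, Y. Chen and Q. Gu (2023). Benign overfitting in two-layer ReLU convolutional neural networks. *ICML*.
- Z. Shi, P. Wang, C. Zhang and Y. Cao (2025). Towards understanding generalization in DP-GD: A case study in training two-layer CNNs. arXiv:2511.22270.
- G. Smorodinsky, G. Vardi and I. Safran (2024). Provable privacy attacks on trained shallow neural networks. arXiv:2410.07632.
- A. Watkins and R. Arora (2026). Differential privacy of gradient descent on perturbed objectives. arXiv:2610.02716.
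- R. Xu and K. Chen (2026). Differential privacy in two-layer networks: How DP-SGD harms fairness and robustness. arXiv:2603.04881.
- J. Ye, Z. Zhu, F. Liu, R. Shokri and V. Cevher (2023). Initialization matters: Privacy-utility analysis of overparameterized neural networks. *NeurIPS*.
- J. Zhang, H. Xie, M. Ding, S. Fu, J. Liu and D. Wang (2026). Understanding the impact of differentially private training on memorization of long-tailed data. arXiv:2602.03872.

# Appendix

## A Preliminary Lemmas

**Lemma A.1.** The data are regular with probability at least $1-\delta/8$.

*Proof.* Each entry of $G-I$ has second moment at most $2/d$. By Markov's inequality and Condition 1, $\mathbb P(\|G-I\|_F>\omega)\le2(n+1)^2d^{-1/3}\le\delta/8$. ∎

**Lemma A.2.** Let $(\varphi_t)_{t\in\mathbb R}$ be the flow of $\dot z=\phi(z)$. It fixes each $z\le0$ and preserves $(0,\infty)$. It satisfies
$$\log\varphi_t'(z)=\int_0^t\phi'(\varphi_v(z))\,dv,$$
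and $\varphi_t$ is $(1+q|t|)^2$-Lipschitz. For $\lambda\ge1$, the travel time from $1/\lambda$ to $1$ is $(\lambda^{q-2}-1)/(q-2)$.

*Proof.* The field is Lipschitz and vanishes on $(-\infty,0]$, which gives the first claim. For $z>0$, separation of variables gives $\varphi_t'(z)=\phi(\varphi_t(z))/\phi(z)$, and the integral formula follows.

While a trajectory is in $(0,1)$, the quantity $\zeta=z^{-(q-2)}\ge1$ satisfies $\dot\zeta=-(q-2)$. This gives the travel time. On this interval $\phi'=(q-1)/\zeta$, and $\phi'$ vanishes outside $[0,1]$. The integral is therefore at most
$$\frac{q-1}{q-2}\log\big(1+(q-2)|t|\big)\le2\log(1+q|t|)$$
in absolute value. ∎

The definition of $\phi$ also gives
$$\sigma'(\zeta z)\le\zeta^{q-1}\sigma'(z)\qquad(z\ge0,\ \zeta\ge1).\tag{A.1}$$

**Lemma A.3.** Let $z_1,\dots,z_m$ be i.i.d. centered Gaussians with standard deviation in $[b/2,2b]$. Put
$$F=\frac1m\sum_r\sigma(z_r),\qquad Q=\frac1m\sum_r\max\{1,|z_r|/b\}^{2q-2}.$$
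Then $\mathbb EQ\le C$ and $\operatorname{Var}F\asymp f_0^2$. Both $F$ and the difference of two independent copies of $F$ are within Kolmogorov distance $C/\sqrt m$ of Gaussians with matching mean and variance.

*Proof.* The bound on $\mathbb EQ$ is a Gaussian moment bound. By (A.1), $0\le\sigma(z)/(\nu b)\le\max\{1,|z|/b\}^q$, so $\sigma(z_1)/(\nu b)$ has a bounded third moment. It vanishes with probability $1/2$ and is at least $1$ when $z_1\ge2b$, so its variance is at least $c$. Apply the Berry–Esseen theorem. ∎

## B Private Signal Learning of GD

### B.1 Comparison with the Decoupled Flow

*Proof of Lemma 1.* The components of the filters orthogonal to $e_0,\dots,e_{n+1}$ are constant in time and independent of $X$, so we ignore them. Put $\iota=\kappa+\omega+1/T$. Throughout this proof, $P$ denotes a power of $nm/\delta$. Its exponent depends only on $q$ and may increase from line to line. Note that $1/\tau\le n$ and $b\le n\kappa$.

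Write $X_{j,r}=\sum_iX_{j,r,i}e_i$. Then GD takes the form $X^{(t+1)}=X^{(t)}+V(X^{(t)})/T$, where
$$V_{j,r}=2j\theta\tau\sum_{i\in S}|\ell_i'|\Big[s\,\phi\Big(\frac{y_iX_{j,r,0}}\lambda\Big)e_0+y_i\,\phi\Big(\frac{\langle X_{j,r},\xi_i\rangle}{R\tau}\Big)\frac{\xi_i}R\Big].$$
Replacing $|\ell_i'|$ by $1/2$ and $\xi_i/R$ by $e_i$ gives $\bar V$.

As a function of $X$, each $f(W,x_i)$ vanishes at $0$ and is $Cb$-Lipschitz. Hence $|\ell_i'|$ equals $1/2$ at $0$ and is $P\kappa$-Lipschitz. It follows that $V$ and $\bar V$ are bounded by $P$ and are $P$-Lipschitz, and that
$$\|V(X)-\bar V(X)\|\le P\iota\,(1+\|X\|).\tag{B.1}$$

Let $\Phi_v$ be the flow of $\bar V$. On each half-line of each coordinate, it is a rescaled and possibly reflected copy of $\varphi_t$ with $|t|\le n|v|$. By Lemma A.2, $\Phi_v$ is $(1+qn)^2$-Lipschitz for $|v|\le1$.

**Trajectories.** For $v\in[0,1]$, let
$$Z_v=\Phi_v(X^{(0)}),\qquad Y_v=\Phi_{v-1}(X^{(T)}).$$
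Thus $Z$ starts where GD starts, and $Y$ ends where GD ends. Let $\mathcal E$ be the event $\|X^{(0)}\|^2\le64m(n+2)/\delta$. Markov's inequality gives $\mathbb P(\mathcal E^c)\le\delta/32$.

On $\mathcal E$, all three trajectories have norm at most $P$. So (B.1) gives $\|X^{(t+1)}-\Phi_{1/T}(X^{(t)})\|\le P\iota/T$. We now use the usual telescoping identity for one-step methods:
$$X^{(t)}-Z_{t/T}=\sum_{k<t}\Big[\Phi_{\frac{t-k-1}T}\big(X^{(k+1)}\big)-\Phi_{\frac{t-k-1}T}\big(\Phi_{1/T}(X^{(k)})\big)\Big].$$
The right side has norm at most $P\iota$. Also, $\|Y_v-Z_v\|\le P\|X^{(T)}-Z_1\|$. Therefore, on $\mathcal E$,
$$\|X^{(t)}-Z_v\|+\|Y_v-Z_v\|\le P\iota\qquad\text{for }v\in[t/T,(t+1)/T].\tag{B.2}$$

**Densities.** For $C_0$ large, $V/T$ is $\frac12$-Lipschitz, so each GD step is a bi-Lipschitz bijection. In particular, almost surely no iterate lies on one of the finitely many hyperplanes where $V$ may fail to be differentiable.

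By change of variables, the log-ratio of the GD output density to the flow output density, evaluated at $X^{(T)}$, is
$$\Lambda=\frac{\|Y_0\|^2-\|X^{(0)}\|^2}2+\int_0^1\operatorname{div}\bar V(Y_v)\,dv-\sum_{t<T}\log\det\Big(I+\frac{\nabla V(X^{(t)})}T\Big).$$
On $\mathcal E$, the first term is at most $P\iota$ in absolute value by (B.2). Each log-determinant is within $P/T^2$ of $\operatorname{div}V(X^{(t)})/T$.

Differentiating the factors $|\ell_i'|$ contributes at most $P\kappa$ to $\operatorname{div}V$. The remaining part is
$$2\theta\sum_{j,r}\sum_{i\in S}jy_i|\ell_i'|\Big[s^2\phi'\Big(\frac{y_iX_{j,r,0}}\lambda\Big)+G_{ii}\,\phi'\Big(\frac{\langle X_{j,r},\xi_i\rangle}{R\tau}\Big)\Big].$$
The expression for $\operatorname{div}\bar V$ is the same, with $1/2$, $1$ and $e_i$ in place of $|\ell_i'|$, $G_{ii}$ and $\xi_i/R$. Since $q\ge3$, the function $\phi'$ is bounded and is Lipschitz on each side of its only jump, at $1$.

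Fix $v\in[t/T,(t+1)/T]$. By (B.2), on $\mathcal E$ every argument of $\phi'$ in $\operatorname{div}V(X^{(t)})$ or $\operatorname{div}\bar V(Y_v)$ is within $P\iota$ of its counterpart in $\operatorname{div}\bar V(Z_v)$. Each coordinate of $Z_v$ has density at most $(1+qn)^2$, because $\Phi_{-v}$ has this Lipschitz constant. So the probability that some counterpart lies that close to $1$ is at most $P\iota$.

If none does, then on $\mathcal E$ we have $|\operatorname{div}V(X^{(t)})-\operatorname{div}\bar V(Y_v)|\le P\iota$. In all cases this difference is at most $P$. Integrating over $v$ gives $\mathbb E[|\Lambda|\mathbb 1_{\mathcal E}]\le P\iota$. The total variation distance is therefore
$$\mathbb E(1-e^{-\Lambda})_+\le\delta/32+P\iota\le\delta/16$$
for $C_0$ large. The proof for $S'$ is identical. ∎

### B.2 Privacy Guarantee

*Proof of Lemma 2.* The hypothesis gives $\theta\le1$. Apply to both outputs the inverse of the unit-time flow for $S'$. This bijection turns $\bar W_{S'}$ into a standard Gaussian vector $X$, and it turns $\bar W_S$ into $\Psi(X)$ for some map $\Psi$.

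On each half-line of each coordinate, the fields for $S$ and $S'$ are constant multiples of one function. Hence $\Psi$ is the unit-time flow of their difference. This difference vanishes outside the $6m$ coordinates with $i\in\{0,1,n+1\}$. In each of these coordinates it is a scalar field $U$ with $|U|\le\theta\tau$, and
$$|U'|\le q\theta\,\mathbb 1_{[0,\tau]}\quad(i=1,n+1),\qquad|U'|\le q\theta s^2\le q\theta\tau\quad(i=0).$$

Index these coordinates by $k$, write $\Psi_k$ for the corresponding scalar map, and let
$$\Lambda_k(x)=\tfrac12\big(\Psi_k(x)^2-x^2\big)-\log\Psi_k'(x),\qquad\Lambda=\sum_k\Lambda_k(X_k).$$
A trajectory moves by at most $\theta\tau\le\tau\le1$, and $\log\Psi_k'$ is the integral of $U'$ along it. Therefore
$$|\Lambda_k(x)|\le C\theta\big[\tau(1+|x|)+\mathbb 1\{|x|\le2\tau\}\big].\tag{B.3}$$
Change of variables gives $\mathbb Ee^{-\Lambda_k}=1$ and $\mathbb P(X\in E)=\mathbb E[e^{-\Lambda}\mathbb 1\{\Psi(X)\in E\}]$. Consequently,
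$$\mathbb P(\Psi(X)\in E)\le e^\epsilon\,\mathbb P(X\in E)+\mathbb P(\Lambda>\epsilon).$$

It remains to bound the last term. We have $\mathbb E\Lambda_k=\mathbb E[\Lambda_k+e^{-\Lambda_k}-1]\le\frac12\mathbb E[\Lambda_k^2e^{|\Lambda_k|}]$. For $1\le\gamma\le1/\theta$, Taylor's formula and (B.3) then give
$$\mathbb Ee^{\gamma\Lambda_k}\le1+\gamma^2\,\mathbb E\big[\Lambda_k^2e^{\gamma|\Lambda_k|}\big]\le1+C\gamma^2\theta^2\tau.$$
Take $\gamma=2\log(4/\delta)/\epsilon$. The hypothesis ensures that $\gamma\le1/\theta$ and $6Cm\gamma^2\theta^2\tau\le\log(4/\delta)$. By independence,
$$\mathbb P(\Lambda>\epsilon)\le\exp\big(-\gamma\epsilon+6Cm\gamma^2\theta^2\tau\big)\le\delta/4.\qquad∎$$

### B.3 Generalization Error Analysis

The choices in Theorem 1 give $\lambda=\lambda_m\in[1,1/s]$ and
$$\theta=\frac A{2ns^2\tau\sqrt m},\qquad\theta\max\{1,\sqrt{m\tau}\}=\frac{A\,n_*(m)}{2n}\le\frac\epsilon{2C_1\log(1/\delta)}.\tag{B.4}$$

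*Proof of Lemma 3.* By Hoeffding's inequality, each label occurs at least $n/4$ times, except with probability $2e^{-n/8}\le\delta/8$. Likewise, except with probability $2e^{-m/150}$, for each $j$ at least $m/10$ filters have $u_{j,r}^{(0)}\ge sb$. Assume both events.

Along the flow, every $u_{j,r}=j\langle w_{j,r},\mu\rangle$ is nondecreasing, and hence so is every term of $M_y$. If $u_{j,r}^{(0)}\ge sb$, then $u_{j,r}/\kappa$ starts at or above $1/\lambda$. It follows $\varphi$ for a time of at least
$$\frac{\theta s^2n}4=\frac A{8\tau\sqrt m}.$$
By Lemma A.2, it is at least $1$ after time $1/(\tau\sqrt m)$. Indeed, either $\lambda=1$ or $\lambda^{q-2}=1/(\tau\sqrt m)$. Since $A\ge16$, it then spends time at least $A/(16\tau\sqrt m)$ in the linear part. So $\sigma(u_{j,r})$ increases by at least $Ab/(16\sqrt m)$, and both $M_1$ and $M_{-1}$ increase by at least $Ab/(160\sqrt m)$.

Now draw a test sample with noise patch $\xi$, independently of everything else. Each filter has moved by at most $\sigma_0\theta\tau\sqrt n\le\sigma_0\sqrt n$ within $\mu^\perp$. The contribution of $\xi$ to the output has therefore changed by at most $2b\sqrt{n/d}$ in expected absolute value. By Markov's inequality and Condition 1, this change exceeds $Ab/(320\sqrt m)$ with probability at most $\delta/8$.

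Finally, $\|\xi\|\le2R$ except with probability $\delta/8$. Given such a test sample, $yf(W^{(0)},x)$ has mean zero and is $3b\sqrt{2/m}$-Lipschitz in $W^{(0)}/\sigma_0$. By Gaussian concentration, it is below $-Ab/(320\sqrt m)$ with probability at most $e^{-cA^2}$. Outside all these exceptional events, the final margin is nonnegative. ∎

*Proof of Theorem 1.* By (B.4) and Condition 1, Lemmas 1 and 2 apply when $C_1$ and $C_*$ are large. Given regular data, they yield
$$\mathbb P(W_S\in E)\le e^\epsilon\,\mathbb P(W_{S'}\in E)+\frac\delta4+(1+e^\epsilon)\frac\delta{16}\le e^\epsilon\,\mathbb P(W_{S'}\in E)+\frac\delta2.$$
Integrating over level sets extends this to $[0,1]$-valued tests. Irregular data add at most $\delta/8$, which proves privacy. Since $\mathcal R_{\mathcal D}$ takes values in $[0,1]$, the error bound follows from Lemmas 1, 3 and A.1. ∎

## C Membership Leakage of GD

### C.1 Properties of the Signal-noise Decomposition

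*Proof of Lemma 4.* Let $B=\sqrt{2m/\delta}$, and consider the inequality
$$\max_{j,r}|\langle w_{j,r},\xi_i\rangle|\le B\sigma_p\max_{j,r}\|\Pi w_{j,r}\|.\tag{C.1}$$
The patch $\xi_1$ is independent of $W_{S'}$. By Chebyshev's inequality, (C.1) fails for $W_{S'}$ and $i=1$ with probability at most $\delta$. By privacy, it fails for $W_S$ and $i=1$ with probability at most $4\delta$. GD is symmetric in the samples, so $W_S$ satisfies (C.1) for all $i\le n$, except with probability $4n\delta$.

By Markov's inequality, except with probability $(n+1)\delta$, we also have $\sigma_p\|w_{j,r}^{(0)}\|\le Bb$ and $|\langle w_{j,r}^{(0)},\xi_i\rangle|\le Bb$ for all $j,r$ and $i\le n$. Together with regularity, these events have probability at least $1-7n\delta$. Assume that they hold.

Let $\bar\rho=\max_{j,r,i}\rho_{j,r,i}^{(T)}$. The coefficients are nonnegative and nondecreasing, so regularity bounds the left side of (4.5) by $n\omega\bar\rho$ for all $t\le T$. Applying (C.1) at an index that attains $\bar\rho$ gives
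$$(1-n\omega)\bar\rho-Bb\le B\big(Bb+2n\bar\rho/\sqrt d\big).$$
By Condition 1, this implies $\bar\rho\le4B^2b=8mb/\delta$, and then $n\omega\bar\rho\le\chi$. The claim for $S'$ follows by exchangeability. ∎

Fix a sample $i\le n+1$ and consider the run on $S$. Write
$$z_{j,r}^{(t)}=\langle w_{j,r}^{(t)},\xi_i\rangle,\qquad F_j^{(t)}=\frac1m\sum_r\sigma(z_{j,r}^{(t)}),\qquad N^{(t)}=F_{y_i}^{(t)}-F_{-y_i}^{(t)}.$$
The margin of this sample is $M_{y_i}^{(t)}+N^{(t)}$. Let $Q_j$ be the quantity $Q$ of Lemma A.3 for $(z_{j,r}^{(0)})_r$. Let $H_t=h\sum_{k<t}|\ell_i'^{(k)}|$ if $i\le n$, and let $H_t=0$ if $i=n+1$.

**Lemma C.1.** Let $t\le T$. Suppose that (4.5) holds, $Q_{\pm1}\le K$ and $\nu H_t\le3^{1-q}b/\sqrt{Km}$. Then
$$|N^{(t)}-N^{(0)}|\le CK(\nu^2H_t+\delta f_0).$$

*Proof.* Fix a filter and put $\zeta=\max\{1,|z_{j,r}^{(0)}|/b\}$, so that $\zeta^{q-1}\le\sqrt{Km}$. We claim that $|z_{j,r}^{(k)}|\le3b\zeta$ for all $k\le t$. If this holds before time $k$, then (4.4) and (A.1) give
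$$\rho_{j,r,i}^{(k)}\le\nu H_t(3\zeta)^{q-1}\le b.$$
With (4.5) and $\chi\le b$, this proves the claim at time $k$.

It follows that $\sigma(z_{j,r})$ changes by at most $\nu(3\zeta)^{2q-2}(\nu H_t+\chi)$. Sum over the filters, divide by $m$, and use $\nu\chi\le\delta f_0$. ∎

### C.2 The Time Needed to Learn the Signal

*Proof of Lemma 5.* Take $c_1\le2^{1-q}$, and put $\Gamma=ns^2ht_*$. Then $\nu\Gamma\le c_1\alpha b/\sqrt m$. Fix a filter and drop its indices. The variable $\zeta=|u^{(0)}|/(sb)$ is the absolute value of a standard Gaussian. By (4.4), for $1\le t\le t_*$,
$$|u^{(t)}-u^{(0)}|\le\Gamma\max_{k<t}\sigma'(|u^{(k)}|).\tag{C.2}$$
We show that, outside an event of probability $O(c_1^2)$ determined by the $u_{j,r}^{(0)}$, every filter satisfies
$$|\sigma(\pm u^{(t)})-\sigma(\pm u^{(0)})|\le c_1f_0(1+2\zeta)^{2q-2}\qquad(t\le t_*).\tag{C.3}$$

If $\nu=1$ and $\alpha\le1+2\zeta$, the left side is at most $\Gamma\le c_1\alpha f_0$, which suffices.

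In the remaining cases $\lambda>1$. Hence $a\le\kappa$ and $\sigma'(z)\le\nu(|z|/a)^{q-1}$ for all $z$. Suppose that
$$2^{q-1}c_1\alpha\,\zeta^{q-2}\le s\sqrt m\,\lambda^{q-1}.\tag{C.4}$$
Then $\Gamma\nu(2\zeta/\lambda)^{q-1}\le sb\zeta$, so induction in (C.2) gives $|u^{(t)}|\le2|u^{(0)}|$. The left side of (C.3) is then at most
$$\Gamma\nu^2(2\zeta/\lambda)^{2q-2}\le c_1f_0(2\zeta)^{2q-2},$$
where we used $\alpha\le\lambda$. It remains to check (C.4) in two cases.

- If $\nu=1$ and $\alpha>1+2\zeta$, then $\lambda=\alpha\lambda_m$. The right side of (C.4) is at least $\alpha^{q-1}$ by (4.1), and $\zeta\le\alpha$. So (C.4) holds.
- If $\nu<1$, then $\lambda=1/s$. The right side equals $\sqrt m\,\lambda^{q-2}\ge\sqrt m\,\alpha$. So (C.4) can fail only if $\zeta^{2q-4}>4^{1-q}m/c_1^2$. By Markov's inequality, this happens for any of the $2m$ filters with total probability $O(c_1^2)$.

Thus (C.3) holds, and outside the exceptional event,
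$$\max_{t\le t_*}|M_y^{(t)}|\le|M_y^{(0)}|+\frac{c_1f_0}m\sum_{j,r}(1+2\zeta_{j,r})^{2q-2}.$$
The variable $M_y^{(0)}$ is an average of $m$ independent centered terms. Since $\sigma(sb\zeta)\le s\nu b\max\{1,\zeta\}^q$, its standard deviation is $O(sf_0)$. The right side therefore has mean $O((s+c_1)f_0)$, and it depends only on the $u_{j,r}^{(0)}$. Markov's inequality completes the proof when $c_1$ is small. ∎

### C.3 Proof of Theorem 2

Assume that GD is private. Given regular data, the initial responses to a fixed $\xi_i$ satisfy the hypotheses of Lemma A.3. They are independent of $\mathcal E_{\rm sig}$ because $\xi_i\perp\mu$. Since $m\ge C_*$, we can fix a constant $\beta\le1/2$ such that
$$\mathbb P\big(N^{(0)}<-2\beta f_0\mid\text{data}\big)\ge0.49$$
for all regular data. Take $c_1$ and $t_*$ from Lemma 5. We show that $T\le t_*$ forces a large error and that $T>t_*$ is impossible.

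**Case 1: $T\le t_*$.** Use sample $n+1$ as the test sample. Choose a constant $K$ such that $Q_{\pm1}\le K$ with probability at least $0.99$ given regular data. When this and (4.5) hold, Lemma C.1 gives
$$|N^{(T)}-N^{(0)}|\le CK\delta f_0\le\beta f_0.$$
If also $\mathcal E_{\rm sig}$ holds and $N^{(0)}<-2\beta f_0$, the margin is negative. Hence
$$\mathbb E\,\mathcal R_{\mathcal D}(W_S)\ge0.49-0.02-8n\delta\ge0.45.$$

**Case 2: $T>t_*$.** We test for sample $i=1$, with label $y=y_1$. Run GD on $S$ and $S'$ from the same initialization, and write $z_r=z_{y,r}^{(0)}$.

*Step 1: with constant probability, the sample moves its responses.* Condition on regular data, and let $\bar F=\mathbb E\sigma(z_1)$. Define
$$\mathcal B=\{F_y^{(0)}\le\bar F+K_1f_0,\ Q_y\le K_1\},\qquad\mathcal B'=\{F_{-y}^{(0)}\ge\bar F+(K_1+1)f_0,\ Q_{-y}\le K_2\}.$$
A response $z_r\in[0,b]$ contributes at most $f_0$ to $F_y^{(0)}$ and $1/m$ to $Q_y$. By the inequalities of Chebyshev and Markov, we can choose $K_1$ so that
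$$\mathbb P(\mathcal B\mid z_r)\ge0.9\qquad\text{whenever }z_r\in[0,b].\tag{C.5}$$
By Lemma A.3 and $m\ge C_*$, we can then choose $K_2\ge K_1$ so that $\mathbb P(\mathcal B')\ge c$. The event $\mathcal E_{\rm sig}$, the event $\mathcal B'$ and the vector $(z_r)_r$ are independent.

Suppose that $\mathcal A=\mathcal E_{\rm sig}\cap\mathcal B\cap\mathcal B'$ and (4.5) both hold. Then $N^{(0)}\le-f_0$. By Lemma C.1, there is a constant $c_2$ such that $N^{(t)}\le-f_0/2$ as long as $\nu H_t\le c_2b/\sqrt m$. At such times $t\le t_*$, the margin is nonpositive, so $|\ell_1'^{(t)}|\ge1/2$. Since $T\ge t_*+1$,
$$\nu H_T\ge\min\Big\{\frac{c_2b}{\sqrt m},\ \frac{\nu h(t_*+1)}2\Big\}\ge\frac{cb}{\sqrt m}\min\Big\{1,\frac\alpha{ns^2}\Big\}.$$

Put $g=\max\{1,\sqrt{ma/b}\}$, so that $b/\sqrt m\ge a/g$. Using $\alpha\ge1$ and $\alpha\ge\lambda/\lambda_m$, we also have
$$\frac{\alpha b}{\sqrt m}\cdot\frac ga=\alpha\max\Big\{\frac1{\lambda s\sqrt m},\frac1{\sqrt{\lambda s}}\Big\}\ge s^2n_*(m).$$
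Hence $\nu H_T\ge c\,\vartheta a/g$, where $\vartheta=\min\{1,n_*(m)/n\}$.

If $z_r\ge a/2$, then $z_{y,r}^{(t)}\ge a/2-\chi\ge a/4$ at all times. By (A.1), $\sigma'(z_{y,r}^{(t)})\ge4^{1-q}\nu$. So there is a constant $c_3\le1/2$ such that
$$\rho_{y,r,1}^{(T)}\ge\Delta:=c_3\vartheta a/g\qquad\text{whenever }z_r\ge a/2.\tag{C.6}$$

*Step 2: the movement lowers a count.* Define
$$\mathsf C(W)=\#\{r:\langle w_{y,r},\xi_1\rangle\in(0,a]\},\qquad J=\#\{r:z_r\in(0,a]\},\qquad J_-=\#\{r:z_r\in(0,a-\Delta]\}.$$
Except on an event of total probability $14n\delta+O(m\chi/b)=O(n\delta)$, the data are regular, both runs satisfy (4.5), and no $z_r$ is within $\chi$ of $0$, $a-\Delta$ or $a$. Outside this event,
$$\mathsf C(W_{S'})=J,\qquad\mathsf C(W_S)\le J,\qquad\mathsf C(W_S)\le J_-\ \text{ on }\mathcal A.\tag{C.7}$$
Indeed, in the run on $S'$ each response moves by at most $\chi$. In the run on $S$, a response that starts below $-\chi$ keeps $\rho_{y,r,1}^{(t)}=0$ by induction, so it stays negative. A response that starts above $a+\chi$ stays above $a$. On $\mathcal A$, a response that starts above $a-\Delta+\chi$ ends above $a$, by (C.6).

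*Step 3: the count violates privacy.* Condition again on regular data. Since $a\le b$,
$$p:=\mathbb P(z_r\in(0,a])\asymp a/b,\qquad p':=\mathbb P(z_r\in(a-\Delta,a])\asymp\Delta/b.$$
Given $z_r\in(a-\Delta,a]$, both $J$ and $J_-$ have variance at most $mp=O(g^2)$. Their means are within $1+mp'=O(g)$ of $mp$. For a large constant $K_3\ge1$, both therefore lie within $K_3g$ of $mp$ with conditional probability at least $0.9$.

Define the nondecreasing function
$$\psi(k)=\min\Big\{1,\ \frac{\big(k-(mp-K_3g)_+\big)_+}{2K_3g}\Big\}.$$
It is affine with slope $1/(2K_3g)$ on the nonnegative part of $[mp-K_3g,mp+K_3g]$. Write $J-J_-$ as a sum of $m$ indicators. Then (C.5) and independence give
$$\mathbb E\big[\mathbb 1_{\mathcal A}(\psi(J)-\psi(J_-))\big]\ge\mathbb P(\mathcal E_{\rm sig})\,\mathbb P(\mathcal B')\,\frac{0.8\,mp'}{2K_3g}\ge c\,\vartheta\min\{1,ma/b\}.\tag{C.8}$$
Since $\psi(k)\le\min\{1,k\}$, we also have
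$$\mathbb E\psi(J)\le C\min\{1,ma/b\}.\tag{C.9}$$
Set $\psi=0$ for irregular data. Both bounds then remain true after averaging over the data, with adjusted constants.

The statistic $\psi(\mathsf C(W))$ is a function of $(S,S',W)$, so privacy gives
$$\mathbb E\psi(\mathsf C(W_{S'}))\le e^\epsilon\,\mathbb E\psi(\mathsf C(W_S))+\delta.$$
Substituting (C.7) and using $1-e^{-\epsilon}\le\epsilon$, we obtain
$$\mathbb E\big[\mathbb 1_{\mathcal A}(\psi(J)-\psi(J_-))\big]\le\epsilon\,\mathbb E\psi(J)+Cn\delta.$$
Condition 1 gives $n\delta\le\epsilon s\le\epsilon\min\{1,ma/b\}$. With (C.8) and (C.9), this yields
$$\min\{1,n_*(m)/n\}=\vartheta\le C_2\epsilon$$
for a constant $C_2$. Since $\epsilon\le1/C_*<1/C_2$, it follows that $n\ge n_*(m)/(C_2\epsilon)$. This contradicts the hypothesis when $c_0<1/C_2$. Hence Case 1 applies, and the theorem follows. ∎
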